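\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\Pf}{\operatorname{Pf}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\def\E{{\bf E}}
\def\Z{{\bf Z}}
\def\R{{\bf R}}
\def\C{{\bf C}}
\def\x{{\bf x}}
\def\z{{\bf z}}
\def\1{{\bf 1}}
\def\cS{{\cal S}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Vicious walk with weighted annihilation, Bessel dimension,\\
and finite-rank symmetry breaking in random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Vicious walkers on a circle are weighted according to their annihilation times. We show that this gives a stationary Pfaffian point process on the line for every nonzero completely monotone function. Power weights give a family $\Xi_d$ with a real parameter $d\geq1$. It passes through the bulk statistics of the symplectic ensemble with Kramers doubling ($d=1$), of two independent unitary ensembles ($d=2$) and of the orthogonal ensemble ($d=3$), and tends to that of the unitary ensemble as $d\to\infty$. We prove that these Pfaffian processes describe symmetry breaking of finite rank for Wigner matrices with i.i.d.\ sub-Gaussian entries. If a fixed hermitian matrix is added to a corner of a real symmetric Wigner matrix, or couples two independent complex Wigner matrices of equal size, the eigenvalues at any fixed bulk energy converge to an explicit process of this kind. In particular, one, two, three, $\dots$ imaginary bonds of unit strength in a real Wigner matrix give $d=5,7,9,\dots$ at the band center. The parameter $d$ is a Bessel dimension. For every real $d>3$ and even $N$ we compute the sum of two flat spectra in the harmonic analysis of $N$ noncolliding $d$-dimensional Bessel processes, and show that its bulk limit is $\Xi_d$.
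\end{abstract}

\maketitle

\section{INTRODUCTION}

In the bulk of the spectrum, a large random Hamiltonian remembers little besides its symmetry. The Gaussian orthogonal, unitary and symplectic ensembles (GOE, GUE and GSE) give three stationary point processes, which we denote by ${\rm Sine}_1$, ${\rm Sine}_2$ and ${\rm Sine}_4$. All their correlation functions are determinants or Pfaffians \cite{Meh04}. The three can be joined by varying Dyson's index $\beta$ \cite{VV09}, but no such formulae are known for general $\beta$. The purpose of this paper is to join them in a different way, which keeps the Pfaffian structure, and to find the random matrices that realize the new statistics. Our route goes through the vicious walkers of Fisher \cite{Fis84}.

Katori, Tanemura, Nagao and Komatsuda \cite{KTNK03} studied noncolliding meanders built from $d$-dimensional Bessel processes. They related even $d$ to chiral random matrices and $d=3$ to Bogoliubov-de Gennes matrices of class $C$, and asked which random matrix theory belongs to $d=5,7,9,\dots$. Katori and Tanemura later treated $d=1$ \cite{KT04}, and obtained the correlations near the wall for all $d$ \cite{KT07}. In these works $d$ measures the repulsion from the wall. But $d$ also determines a rule for {\it adding} two spectra, through the Harish-Chandra type integrals used in \cite{KTNK03}, and the result may depend on $d$ far from the wall. This suggests two problems: (i) to find the bulk statistics that belongs to the dimension $d$, and (ii) to find ordinary random matrices which have this statistics when $d=5,7,9,\dots$.

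Both are solved by one kernel. Let $\psi\not\equiv0$ be completely monotone on $(0,\infty)$, that is, the Laplace transform of a positive measure on $[0,\infty)$. Put
\begin{equation}
S(x)=\int_0^1\cos(\pi kx)\,dk,\quad
D(x)=\int_0^1\frac{\sin(\pi kx)}{k\psi(k^2)}\,dk,\quad
I(x)=\int_1^\infty k\psi(k^2)\sin(\pi kx)\,dk,
\label{eqn:SDI}
\end{equation}
where $I$ is understood as a distribution, and
\begin{equation}
\rho_p(x_1,\dots,x_p)=\Pf_{1\leq j,k\leq p}
\begin{pmatrix} D(x_k-x_j)&S(x_k-x_j)\\ -S(x_k-x_j)&-I(x_k-x_j)\end{pmatrix}.
\label{eqn:rho}
\end{equation}
The diagonal entries of this $2p\times2p$ matrix are zero by definition. Multiplying $\psi$ by a constant does not change $\rho_p$.

In Section II we prove that (\ref{eqn:rho}) are the correlation functions of a unique point process $\Xi[\psi]$ (Theorem \ref{thm:exist}). The main difficulty is positivity, and it is settled by writing a Pfaffian as an expectation over the annihilation times of vicious walkers. We set
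$$
\Xi_d=\Xi[\psi_d],\qquad \psi_d(s)=s^{-(d-1)/2},\qquad d\geq1 .
$$
Then $\Xi_1$ is ${\rm Sine}_4$ with each point doubled, $\Xi_2$ is the union of two independent ${\rm Sine}_2$, $\Xi_3$ is ${\rm Sine}_1$, and $\Xi_d\to{\rm Sine}_2$ as $d\to\infty$.

In Section III we add a fixed hermitian matrix $V$ to finitely many entries of a Wigner matrix with i.i.d.\ sub-Gaussian entries. The unperturbed matrix is either real symmetric ($d_0=3$) or the direct sum of two independent complex blocks of equal size ($d_0=2$). For every $V$ and every bulk energy we prove that the local limit is $\Xi[\psi]$ with
\begin{equation}
\psi(s)=s^{-(d_0-1)/2}\prod_{j=1}^m\frac{1}{1-T_j+T_js},
\label{eqn:psiT}
\end{equation}
where $T_j\in(0,1]$ are explicit transmission eigenvalues (Theorem \ref{thm:wigner}). Thus each perfectly transmitting channel raises $d$ by two. Odd $d$ is reached by breaking time reversal, and even $d$ by coupling two systems.

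In Section IV we return to Bessel processes. For real $d>3$ and even $N$ we add the spectrum $(1,\dots,1)$ to itself by the $d$-dimensional rule. The result is an explicit Pfaffian probability density, whose bulk limit is $\Xi_d$ (Theorem \ref{thm:bessel}). The question of \cite{KTNK03} is thereby answered for bulk statistics; we do not construct a matrix process for the paths of the meanders. Section V contains concluding remarks.

Some members of our class are known. The choices $\psi=e^{-ts}/s$ and $\psi=e^{-ts}$ give the GOE-GUE and GSE-GUE crossovers of Pandey and Mehta \cite{PM83}, and our Fourier calculation on the circle follows that of Pandey and Shukla \cite{PS91}. Guhr and Weidenm\"uller \cite{GW90} found the two-point function of two coupled unitary ensembles. In these three works the perturbation is weak and of full rank. Forrester and Rains \cite{FR04} interpolated between symplectic and orthogonal ensembles by a perturbation of rank one, which corresponds to $\psi=1/(s+a^2)$. Pfaffian Schur processes near a free boundary \cite{BR05,BBNV18} are lattice relatives of the case of odd $d$. Other effects of rank-one perturbations on levels were studied in \cite{AM98,AG15}. To our knowledge the continuous family $\Xi_d$, the limit (\ref{eqn:psiT}) for Wigner matrices, and the relation to the Bessel dimension are new.

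\section{VICIOUS WALK WITH WEIGHTED ANNIHILATION AND ITS BULK SCALING LIMIT}

Throughout this section $N=2n$ is even. Correlation functions mean factorial moment measures, so multiple points are allowed.

\subsection{Pfaffian formula}

Let $L=2\pi$ or $L=\infty$. Start $N$ independent standard Brownian motions from $x_1<\dots<x_N<x_1+L$, on the circle of length $2\pi$ or on the line. Two walkers that meet are both removed. Let $\sigma_1<\dots<\sigma_n$ be the times at which this happens. For two walkers at distance $x$ the annihilation time $\tau_x$ is the exit time from $(0,L)$ of the diffusion with generator $\partial_x^2$.

\begin{lemma}\label{lem:walk}
Let $g\geq0$ be continuous on $(0,\infty)$, and assume that $f(x)=\E\,g(\tau_x)$ is finite for $0<x<L$. Then
$$
\Pf\,[f(x_k-x_j)]_{1\leq j<k\leq N}=\E\prod_{j=1}^n g(\sigma_j)\geq0 .
$$
\end{lemma}

The proof uses the heat equation argument for annihilating Brownian motions found in \cite{TZ11}. By monotone convergence we may take $g$ smooth with compact support. The function $f(t,x)=\E\,g(t+\tau_x)$ is bounded and continuous, and satisfies $(\partial_t+\partial_x^2)f=0$ and $f(t,0)=g(t)$. On the circle we also have $f(t,L-x)=f(t,x)$. Put $u_N(t,\x)=\Pf[f(t,x_k-x_j)]_{j<k}$ and $u_0=1$. Each term of $u_N$ is a product over disjoint pairs, so $(\partial_t+\frac12\sum_j\partial_{x_j}^2)u_N=0$.

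If $x_j=x_{j+1}$, subtracting row and column $j$ from row and column $j+1$ gives $u_N=g(t)u_{N-2}$, where $u_{N-2}$ is evaluated at the other points. The same holds on the wall $x_N=x_1+L$, because $u_N$ is invariant under $\x\mapsto(x_2,\dots,x_N,x_1+L)$. Indeed the cyclic permutation gives a factor $-1$, and the change of sign of the moved row and column gives another. Optional stopping now yields
$$
u_N(t,\x)=\E\,[g(t+\sigma_1)\,u_{N-2}(t+\sigma_1,\mbox{survivors})],
$$
and iteration proves the lemma.

\subsection{Circular ensembles}

We use the following general formulae (\cite{Rai00}, Section 1). Let $p_1,\dots,p_N$ be bounded functions and $\varepsilon(x,y)$ a bounded antisymmetric kernel on a finite interval. Put $\varepsilon p(x)=\int\varepsilon(x,y)p(y)dy$ and $M_{jk}=\int p_j\,\varepsilon p_k$. Then
\begin{equation}
\int\det[p_j(x_k)]\,\Pf[\varepsilon(x_j,x_k)]\,d\x=N!\,\Pf M .
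\label{eqn:deB}
\end{equation}
If $M$ is invertible and $Q=(M^{-1})^T$, the correlation functions of the normalized integrand are $\Pf[K(x_j,x_k)]$, where $K_{21}(x,y)=-K_{12}(y,x)$ and
\begin{align}
K_{11}(x,y)&=\sum_{j,k}p_j(x)Q_{jk}\,p_k(y),\qquad
K_{12}(x,y)=\sum_{j,k}p_j(x)Q_{jk}\,\varepsilon p_k(y),\nonumber\\
K_{22}(x,y)&=-\varepsilon(x,y)+\sum_{j,k}\varepsilon p_j(x)Q_{jk}\,\varepsilon p_k(y).
\label{eqn:Rains}
\end{align}
These Pfaffians are unchanged when $(K_{11},K_{22})$ is replaced by $(cK_{11},K_{22}/c)$.

For a completely monotone $\psi\not\equiv0$ and $l=\frac12,\frac32,\dots$ put $\gamma_l=l\psi(l^2)>0$, and define
\begin{equation}
P_{N,\psi}(\theta)=\frac1Z\,\Delta_c(\theta)\Pf[\varepsilon(\theta_j,\theta_k)],\qquad
\varepsilon(x,y)=\sum_l\gamma_l\sin l(y-x),
\label{eqn:circ}
\end{equation}
where $\Delta_c(\theta)=\prod_{j<k}\sin\frac{\theta_k-\theta_j}{2}$. Since $\gamma_l\leq l\psi(1/4)$, and each term of the Pfaffian is a tensor product, (\ref{eqn:circ}) is a symmetric distribution on the torus $(\R/2\pi\Z)^N$. The factor $\Delta_c$ is proportional to the determinant of the $N$ functions $\cos l\theta,\sin l\theta$ with $l<n$. For these functions on $[0,2\pi]$,
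$$
\varepsilon\cos l\theta=-\pi\gamma_l\sin l\theta,\qquad \varepsilon\sin l\theta=\pi\gamma_l\cos l\theta .
$$
Hence $M$ consists of $2\times2$ blocks with entries $\pm\pi^2\gamma_l$. The constant $Z$ that gives total mass one is a nonzero multiple of $\prod_{l<n}\gamma_l$, and (\ref{eqn:Rains}) becomes
\begin{equation}
K_{11}=\sum_{l<n}\frac{\sin l(y-x)}{\pi^2\gamma_l},\quad
K_{12}=\frac1\pi\sum_{l<n}\cos l(y-x),\quad
K_{22}=-\sum_{l>n}\gamma_l\sin l(y-x).
\label{eqn:Kcirc}
\end{equation}

Suppose first that $\psi$ is the Laplace transform of a smooth $g\geq0$ with compact support in $(0,\infty)$. Then $\varepsilon$ is smooth, so the above calculation is legitimate. For $L=2\pi$ the density of $\tau_x$ is $(2/\pi)\sum_l le^{-l^2t}\sin lx$. Therefore $\varepsilon(x,y)=(\pi/2)\E\,g(\tau_{y-x})$ for $0<y-x<2\pi$, and Lemma \ref{lem:walk} shows that $P_{N,\psi}\geq0$. A general $\psi$ is a pointwise limit of such functions. Both (\ref{eqn:circ}) and the Pfaffians of (\ref{eqn:Kcirc}) pass to the limit as distributions. We conclude that {\it $P_{N,\psi}$ is a probability measure with correlation kernel (\ref{eqn:Kcirc}) for every completely monotone $\psi\not\equiv0$.}

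We also need its Fourier coefficients. Label the irreducible characters of $U(N)$ by sets $\Lambda=\{l_1>\dots>l_N\}\subset\Z+\frac12$, so that $\chi_\Lambda\propto\det[e^{il_j\theta_k}]/\Delta_c(\theta)$. In (\ref{eqn:deB}) with $p_j=e^{il_j\theta}$, the entry $M_{jk}$ vanishes unless $l_j+l_k=0$. Thus
\begin{equation}
\int\chi_\Lambda\,dP_{N,\psi}=
\begin{cases}\prod_{l\in\Lambda,\,l>0}\gamma_l\Big/\prod_{0<l<n}\gamma_l & \mbox{if }\Lambda=-\Lambda,\\ 0&\mbox{otherwise.}\end{cases}
\label{eqn:char}
\end{equation}

\subsection{Bulk scaling limit}

Take the ensemble $P_{N,\psi(\cdot/n^2)}$ and put $x_j=N\theta_j/2\pi$. Multiply (\ref{eqn:Kcirc}) by the Jacobian $\pi/n$, and rescale $K_{11}$ and $K_{22}$ by reciprocal constants. The three entries become the Riemann sums of $D$, $S$ and $-I$ at the points $k=l/n$. Since $\psi$ is nonincreasing, $1/\psi(k^2)$ is bounded for $k\leq1$ and $\psi(k^2)$ is bounded for $k\geq1$. Hence the first two sums converge locally uniformly with all derivatives, and the third converges as a distribution. In each term of a Pfaffian the factors $I$ involve disjoint pairs of variables. So the correlation measures converge to (\ref{eqn:rho}) as distributions, and then vaguely, because they are positive. The first moments give tightness and the higher ones uniform integrability. Every subsequential limit therefore has the correlations (\ref{eqn:rho}).

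It remains to show that these determine the law. Fix a test function $\chi\geq0$ and pair $\rho_p$ with $\chi^{\otimes p}$. Expand the Pfaffian according to the set of $q\leq p/2$ pairs joined by an entry $I$. There are at most $2^pp^q$ such sets. The cofactor is a Pfaffian of order $2p-2q$ with entries $D$, $\pm S$ or $0$, and each paired variable occurs in only one of its rows and the corresponding column. As $k\psi(k^2)=O(k)$ for $k\geq1$, the distribution $I$ has order at most three. Three derivatives in one variable of each pair produce at most $C^p$ terms, each containing a Pfaffian of the same order with bounded entries. By Hadamard's inequality each term is at most $C^pp^{(p-q)/2}$. Hence $\langle\rho_p,\chi^{\otimes p}\rangle\leq C^pp^{3p/4}$ with a new constant $C$. The number of points in a bounded set thus has exponential moments, and the law is determined. We have proved the following.

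\begin{theorem}\label{thm:exist}
For every completely monotone $\psi\not\equiv0$ there is a unique point process $\Xi[\psi]$ on $\R$ with the correlations (\ref{eqn:rho}). It is stationary with density one. It is the limit in law of the points $N\theta_j/2\pi$, extended periodically, under $P_{N,\psi(\cdot/n^2)}$ as $N=2n\to\infty$.
\end{theorem}

The same argument shows that convergence of all correlation measures to (\ref{eqn:rho}) implies convergence in law to $\Xi[\psi]$.

\subsection{Transition through the Wigner-Dyson classes}

For $\psi=\psi_d$ we have $\gamma_l=l^{2-d}$. Note that (\ref{eqn:circ}) is proportional to the symmetrization of $\Delta_c(\theta)\prod_{j=1}^n\varepsilon(\theta_j,\theta_{n+j})$.

For $d=1$, $\varepsilon$ is a multiple of $\delta'(y-x)$. The product becomes $\Delta_c(\theta_1,\dots,\theta_n)^4\prod_j\delta(\theta_{n+j}-\theta_j)$, which is the circular symplectic ensemble with doubled points.

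For $d=2$, $\varepsilon=1/(2\sin\frac{y-x}2)$. We may replace the product by $\det[\varepsilon(\theta_j,\theta_{n+k})]$, and Cauchy's determinant gives $\Delta_c(\theta_1,\dots,\theta_n)^2\Delta_c(\theta_{n+1},\dots,\theta_N)^2$. This is the union of two independent circular unitary ensembles (CUE). The identity is known from the Moore-Read state \cite{CGT01}.

For $d=3$, $\varepsilon=(\pi/2)\sgn(y-x)$ for $|y-x|<2\pi$. We obtain $|\Delta_c(\theta)|$, the circular orthogonal ensemble (COE).

Theorem \ref{thm:exist} now identifies $\Xi_1,\Xi_2,\Xi_3$ as stated in Section I, where the constituents of $\Xi_1$ and $\Xi_2$ have density $1/2$. As $d\to\infty$, both $D$ and $I$ tend to zero uniformly, so $\rho_p\to\det[S(x_k-x_j)]$ and $\Xi_d\to{\rm Sine}_2$.

The two-point function is $\rho_2(0,x)=1-S^2+DI$. We have $D(x)\sim\pi x/d$ as $x\to0$. For $d<4$ and $x>0$,
$$
I(x)=c_d\,x^{d-3}-\int_0^1k^{2-d}\sin(\pi kx)\,dk,\qquad c_d=\pi^{d-3}\Gamma(3-d)\sin\frac{\pi(3-d)}2,
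$$
with $c_3=\pi/2$. For $d=4$ we have $I(x)\sim\pi x\log(1/x)$, and for $d>4$ we have $I(x)\sim\pi x/(d-4)$. Hence, as $x\downarrow0$,
\begin{equation}
\rho_2(0,x)\sim
\begin{cases}
(\pi c_d/d)\,x^{d-2}, & 1<d<4,\\
(\pi^2/4)\,x^2\log(1/x), & d=4,\\
\dfrac{(d-1)(d-3)}{3d(d-4)}\,\pi^2x^2, & d>4.
\end{cases}
\label{eqn:rep}
\end{equation}
So the processes $\Xi_d$ are all different. The bound $d\geq1$ cannot be lowered: for $0<d<1$ we have $c_d<0$, which makes $\rho_2$ negative near zero. For $d>2$, an integration by parts in $D$ and $I$ gives $\rho_2(0,x)=1-(\pi x)^{-2}+o(x^{-2})$ as $x\to\infty$. Thus $\Xi_5,\Xi_7,\dots$ have the repulsion exponent of GUE at short distances and the correlations of GOE at long distances.

\section{WIGNER MATRICES WITH FINITE-RANK SYMMETRY BREAKING}

\subsection{Models and transmission eigenvalues}

Fix a sub-Gaussian law on $\R$ with mean zero and variance one. We consider two kinds of $N\times N$ matrices $H$, together with an $N\times r$ matrix $P$, where $r$ is fixed.
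\begin{description}
\item[(O)] $H$ is real symmetric, and the $\sqrt N H_{jk}$, $j\leq k$, are independent with this law. The columns of $P$ are the first $r$ coordinate vectors. We put $d_0=3$.
\item[(U)] $N=2n$ and $H$ is the direct sum of two independent $n\times n$ hermitian matrices. In each block the variables $\sqrt nH_{jj}$, $\sqrt{2n}\,{\rm Re}H_{jk}$ and $\sqrt{2n}\,{\rm Im}H_{jk}$, $j<k$, are independent with this law. Here $r$ is even, and the columns of $P$ are the first $r/2$ coordinate vectors of each block. We put $d_0=2$.
\end{description}
Let $V$ be an $r\times r$ hermitian matrix and $E\in(-2,2)$. Set
\begin{equation}
\varrho=\frac{\sqrt{4-E^2}}{2\pi},\qquad A=\frac{E-2V}{\sqrt{4-E^2}},\qquad \cS=(A+i)(A-i)^{-1}.
\label{eqn:scat}
\end{equation}
The matrix $\cS$ is unitary. Its symmetry-breaking part $B$ is $(\cS-\cS^T)/2$ in case (O), and the upper right block of size $r/2$ in case (U). Let $T_1,\dots,T_m\in(0,1]$ be the nonzero eigenvalues of $BB^\dagger$. In case (O) these come in equal pairs, and we keep one from each pair.

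\begin{theorem}\label{thm:wigner}
In both cases, let $\lambda_j$ be the eigenvalues of $H+PVP^T$, with $V$ and $E\in(-2,2)$ fixed. As $N\to\infty$, the points $N\varrho(\lambda_j-E)$ converge in law to $\Xi[\psi]$, with $\psi$ given by (\ref{eqn:psiT}).
\end{theorem}

For example, let $E=0$ and let $V$ consist of $m$ disjoint bonds, with $V_{jk}=-V_{kj}=it$ in case (O), or $V_{jk}=V_{kj}=t$ between the two blocks in case (U). Then $\cS=(t^2-1-2iV)/(1+t^2)$ and $T_j=4t^2/(1+t^2)^2$. For $t=1$ the limit is $\Xi_{3+2m}$ in case (O) and $\Xi_{2+2m}$ in case (U).

To prove the theorem we solve a unitary model exactly, and then show that its secular equation has the same limit as that of $H+PVP^T$.

\subsection{Exactly solvable unitary model}

Let $N=2n$. Let $W$ be a COE matrix in case (O), and the direct sum of two independent $n\times n$ CUE matrices in case (U). By Section II\,D its eigenangles have the law $P_{N,\psi_{d_0}}$. For $b\geq0$ consider
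$$
R=1+(e^{i\vartheta}-1)vv^\dagger ,
$$
where $v$ is uniform on the unit sphere of $\C^N$, $\vartheta\in(0,2\pi)$ has a density proportional to $e^{-b\vartheta}\sin^{N-1}(\vartheta/2)$, and $v,\vartheta,W$ are independent. Weyl's formula, with $N-1$ eigenvalues equal to one, reads (see, for example, \cite{GP15})
$$
\frac{\chi_\Lambda(R)}{\chi_\Lambda(1)}=\frac{(N-1)!}{(2i\sin(\vartheta/2))^{N-1}}\sum_{j=1}^N\frac{e^{il_j\vartheta}}{\prod_{k\neq j}(l_j-l_k)} .
$$
We have $\int_0^{2\pi}e^{(il-b)\vartheta}d\vartheta=(1+e^{-2\pi b})/(b-il)$ for $l\in\Z+\frac12$. Partial fractions then give
$$
\frac{\E\chi_\Lambda(R)}{\chi_\Lambda(1)}=c\prod_{l\in\Lambda}\frac1{b-il},
$$
with $c$ independent of $\Lambda$. The law of $R$ is invariant under conjugation. By Schur's lemma, multiplying an independent matrix by $R$ multiplies its expected character by this number. In (\ref{eqn:char}) this amounts to replacing $\gamma_l$ by $\gamma_l/(l^2+b^2)$.

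Now take independent $R_1,\dots,R_m$ with $b_j=na_j$, where $a_j=\sqrt{(1-T_j)/T_j}$. The eigenangles of $R_m\cdots R_1W$ have exactly the law $P_{N,\psi(\cdot/n^2)}$, with $\psi$ as in (\ref{eqn:psiT}). By Laplace's method, $\vartheta_j$ tends in probability to the angle $\vartheta_j^0$ with $\cot(\vartheta^0_j/2)=a_j$, so that $\sin^2(\vartheta_j^0/2)=T_j$.

We next rotate the perturbation into the range of $P$. In case (O) apply the Gram-Schmidt procedure to ${\rm Re}\,v_1,{\rm Im}\,v_1,\dots,{\rm Im}\,v_m$. In case (U) apply it separately to the upper and lower halves of $v_1,\dots,v_m$. This gives a real orthogonal, respectively block diagonal unitary, change of basis. It leaves the law of $W$ and its independence intact. In the new basis $v_j$ lies in the range of $P$, and by the law of large numbers it tends to
$$
u_j=(e_{2j-1}+ie_{2j})/\sqrt2\quad\mbox{in case (O)},\qquad u_j=(e_j+e_{r/2+j})/\sqrt2\quad\mbox{in case (U)},
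$$
where $e_k$ are the coordinate vectors of $\C^r$. Thus $R_m\cdots R_1=\cS'_N\oplus1$, where $\cS_N'\in U(r)$ tends in probability to $\cS^0=1+\sum_j(e^{i\vartheta_j^0}-1)u_ju_j^\dagger$. The transmission eigenvalues of $\cS^0$ are $|e^{i\vartheta^0_j}-1|^2/4=T_j$.

These eigenvalues are complete invariants. In case (O), $4BB^\dagger=2-\cS\overline{\cS}-(\cS\overline{\cS})^\dagger$, and the spectrum of $\cS\overline{\cS}$ is symmetric under conjugation. So the $T_j$ determine this spectrum, and Wigner's normal form of antiunitary operators \cite{Wig60} gives $\cS=U\cS^0U^T$ with $U\in U(r)$. We put $U'=U^T$. In case (U), the cosine-sine decomposition gives $\cS=U\cS^0U'$ with block diagonal unitary $U,U'$. In both cases $(U'\oplus1)W(U\oplus1)$ has the law of $W$. Setting $\cS_N=U\cS_N'U'$, we arrive at the following statement.

\begin{lemma}\label{lem:solv}
There are random $\cS_N\in U(r)$, independent of $W$ and tending to $\cS$ in probability, such that the eigenangles of $(\cS_N\oplus1)W$ have the law $P_{N,\psi(\cdot/n^2)}$ with $\psi$ given by (\ref{eqn:psiT}).
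\end{lemma}

\subsection{Convergence of secular equations}

Let $X$ be a locally finite configuration of points $x\in\R$, each carrying a mark $\xi_x\in\C^r$. Put $\mu=\sum_{x\in X}\xi_x\xi_x^\dagger\delta_x$. A {\it Pick function of $X$} is a matrix function
\begin{equation}
G(z)=C_0+C_1z+\int\frac{1+xz}{x-z}\,\frac{\mu(dx)}{1+x^2},\qquad C_0=C_0^\dagger,\quad C_1\geq0,
\label{eqn:Pick}
\end{equation}
where $\mu(dx)/(1+x^2)$ is assumed finite. For $\cS\in U(r)$ let $Y(X,G,\cS)$ be the configuration obtained from $X$ by adding the zeros and removing the poles of
\begin{equation}
\det[(\cS-1)G(z)+i\pi(\cS+1)],
\label{eqn:sec}
\end{equation}
with multiplicities. The order of a pole is at most the rank of the residue of $G$, hence at most the multiplicity of that point in $X$. Convergence of marked configurations will mean that the points in bounded intervals converge together with their marks. The next lemma is a matrix version of arguments of Aizenman and Warzel \cite{AW15}; see also \cite{NV21}.

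\begin{lemma}\label{lem:pick}
Let random marked configurations $X_N$ converge in law to $X$, and let $\cS_N\to\cS$ in probability, with $\cS$ deterministic. Let $G_N$ be random Pick functions of $X_N$ such that, for every $\delta>0$,
\begin{equation}
\lim_{\eta\to\infty}\limsup_{N\to\infty}{\rm Prob}(\|G_N(i\eta)-i\pi\|>\delta)=0 .
\label{eqn:norm}
\end{equation}
Then $Y(X_N,G_N,\cS_N)$ converges in law, and the limit depends only on $\cS$ and the law of $X$.
\end{lemma}

For the proof, note that (\ref{eqn:Pick}) gives
\begin{equation}
\|G(z)\|\leq c\,\|G(i)\|
\label{eqn:Harn}
\end{equation}
when $z$ is bounded and stays a fixed distance from $X$. Applied to $G(\eta z)$, this also gives $\|G(i)\|\leq c_\eta\|G(i\eta)\|$. By (\ref{eqn:norm}) and Montel's theorem, $G_N$ is tight for locally uniform convergence in the upper half-plane. Pass to a subsequence and use Skorokhod's representation, so that $(X_N,G_N,\cS_N)\to(X,G,\cS)$ almost surely.

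Locally uniform convergence of Pick functions implies vague convergence of their measures. So $G$ is a Pick function of $X$. By (\ref{eqn:norm}), $G(i\eta)\to i\pi$ in probability. This forces $C_1=0$ and
$$
G(z)=i\pi+\lim_{\eta\to\infty}\int\Big(\frac1{x-z}-\frac1{x-i\eta}\Big)\mu(dx),
$$
with the limit in probability. Hence the law of $(X,G)$ is determined by that of $X$. Also, (\ref{eqn:sec}) is almost surely not identically zero, since at $z=i\eta$ it tends to $(2\pi i)^r$.

Choose $a>0$ with $\pm a\notin X$. Multiply the determinant (\ref{eqn:sec}) for $(G_N,\cS_N)$ by $\prod(z-x)$ over $x\in X_N\cap(-a,a)$. The product is holomorphic in $|z|<a$, and its zeros there are the points of $Y(X_N,G_N,\cS_N)$. It converges uniformly on $|z|=a$ by (\ref{eqn:Harn}) and Vitali's theorem, hence in the disc. Hurwitz's theorem gives the convergence of its zeros, which proves the lemma.

\subsection{Universality}

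Let $X$ be the following marked process. In case (O) it is ${\rm Sine}_1$ with independent standard real Gaussian marks in $\R^r$. In case (U) it is the union of two independent ${\rm Sine}_2$ of density $1/2$, with marks $\sqrt2(\xi,0)$ and $\sqrt2(0,\xi)$ respectively, where the $\xi$ are independent standard complex Gaussian vectors in $\C^{r/2}$. We apply Lemma \ref{lem:pick} twice, with this $X$ and the matrix $\cS$ of (\ref{eqn:scat}).

{\it The unitary model.} Put $w=e^{2\pi iz/N}$ and
$$
G_N(z)=i\pi P^T{\cal F}P,\qquad {\cal F}=(W+w)(W-w)^{-1}.
$$
This is a Pick function of the periodically extended points $N\theta_j/2\pi$, with marks $\sqrt NP^T\phi_j$, where $\phi_j$ are the eigenvectors of $W$. The eigenvectors are Haar distributed on $O(N)$, or on $U(n)\times U(n)$, independently of the eigenvalues. Finitely many entries of a large Haar matrix are asymptotically independent Gaussians, so the marked configuration converges to $X$. Moreover
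$$
\det[(\cS_N\oplus1)W-w]=(2\pi i)^{-r}\det(W-w)\,\det[(\cS_N-1)G_N+i\pi(\cS_N+1)] .
$$
To check (\ref{eqn:norm}), take $z=i\eta$ and expand ${\cal F}=1+2\sum_{p\geq1}w^pW^{-p}$. The COE and CUE are invariant under rotations and satisfy $\E|\tr W^p|^2\leq2p$ \cite{HKS96}. So in each block the normalized trace of ${\cal F}$ has mean one and variance $O(\eta^{-2})$. Given the eigenvalues, the mean of a block of ${\cal F}$ is this normalized trace times the identity, and each entry has variance $O(N^{-2}\tr{\cal F}{\cal F}^\dagger)$. The expectation of the last quantity is $O(1/N+1/\eta)$. Hence (\ref{eqn:norm}) holds. By Lemma \ref{lem:solv} and Theorem \ref{thm:exist}, {\it the limit in Lemma \ref{lem:pick} is $\Xi[\psi]$ with $\psi$ given by (\ref{eqn:psiT}).}

{\it The Wigner model.} We use three published results. They concern a single real or complex Wigner matrix $H$ of size $N$ as in Section III\,A, and a fixed $E\in(-2,2)$.
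\begin{description}
\item[(a)] The correlation functions of $N\varrho(\lambda_j-E)$ converge vaguely to those of ${\rm Sine}_1$ or ${\rm Sine}_2$ \cite{BEYY16}.
\item[(b)] $N^{-1}\tr(H-E-i\eta/N)^{-1}\to-E/2+i\pi\varrho$ in probability, as $N\to\infty$ and then $\eta\to\infty$, locally uniformly in $E$. See \cite{ESY10} for the complex case and \cite{GNTT18} for the real case.
\item[(c)] The largest modulus of a component of a normalized bulk eigenvector tends to zero in probability \cite{EYY12}.
\end{description}
Put the $r$ distinguished coordinates first, and write $H=\begin{pmatrix}H_0&J^\dagger\\ J&H'\end{pmatrix}$. With $\zeta=E+z/(N\varrho)$ set
$$
G_N(z)=\varrho^{-1}\left[J^\dagger(H'-\zeta)^{-1}J+\zeta-H_0-E/2\right].
$$
The Schur complement formula gives
$$
\det(H+PVP^T-\zeta)=(-\varrho)^r\det(H'-\zeta)\det(G_N+\pi A),
$$
and (\ref{eqn:scat}) gives $(A-i)[(\cS-1)G_N+i\pi(\cS+1)]=2i(G_N+\pi A)$. So the rescaled spectrum of $H+PVP^T$ is $Y(X_N,G_N,\cS)$. Here $X_N$ is the rescaled spectrum of $H'$, with marks $\sqrt NJ^\dagger\phi_j$, where $\phi_j$ are the eigenvectors of $H'$.

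Each block of $H'$ is a Wigner matrix times a factor $1+O(1/N)$. On the local scale this factor amounts to a bounded deterministic translation, which does not affect the stationary limit. So by (a) the points of $X_N$ converge to those of $X$. The matrix $J$ is independent of $H'$. Given $H'$, the marks of finitely many points are linear forms in the independent entries of $J$, with the same covariance as the marks of $X$. By (c) and Lindeberg's theorem they are asymptotically Gaussian. Hence $X_N\to X$.

Finally take $z=i\eta$. Given $H'$, the mean of $J^\dagger(H'-\zeta)^{-1}J$ is, in each block, the normalized trace of the resolvent times $1+O(1/N)$. The variance of each entry is at most
$$
CN^{-2}\tr|H'-\zeta|^{-2}=C\varrho\,\eta^{-1}N^{-1}\,{\rm Im}\tr(H'-\zeta)^{-1}.
$$
Together with (b) and $H_0\to0$ this gives (\ref{eqn:norm}). By Lemma \ref{lem:pick} the two models have the same limit, and Theorem \ref{thm:wigner} is proved.

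\section{BESSEL DIMENSION AND ADDITION OF FLAT SPECTRA}

\subsection{Definition of the addition}

Let $\nu=d/2-1$, $j_\nu(x)=\Gamma(\nu+1)(2/x)^\nu J_\nu(x)$ and $\Delta(\x)=\prod_{j<k}(x_k-x_j)$. Define
\begin{equation}
\Phi_\lambda(\x)=c\,\frac{\det_{1\leq j,k\leq N}[j_\nu(\lambda_jx_k)]}{\Delta(\lambda^2)\Delta(\x^2)},\qquad \Phi_0=1,
\label{eqn:Phi}
\end{equation}
where squares are taken componentwise. These are the plane waves of $N$ noncolliding $d$-dimensional Bessel processes: the transition semigroup multiplies $\Phi_\lambda$ by $e^{-t|\lambda|^2/2}$. For a nonnegative integer $\nu$, $\Phi_\lambda(\x)$ is the Fourier transform of the uniform law on complex $(N+\nu)\times N$ matrices with singular values $\x$, evaluated at a matrix with singular values $\lambda$ \cite{JSV96}. For $d=3$ it plays the same role for Hamiltonians of class $C$ \cite{KTNK03}.

We therefore call a bounded random vector $\z$ with nonnegative components the {\it sum of $\x$ and $\x'$ in dimension $d$} if $\E\,\Phi_\lambda(\z)=\Phi_\lambda(\x)\Phi_\lambda(\x')$ for all $\lambda$. By the Cauchy-Binet formula, $\Phi_\lambda(\x)$ is a series in products $s_\kappa(\lambda^2)s_\kappa(\x^2)$ of Schur functions, with nonzero coefficients that are rational in $\nu$. So the law of the unordered components of $\z$ is unique if it exists. R\"osler \cite{Ros07} proved existence for $\nu\geq N-1$, beyond the cases that come from groups; see also the survey \cite{RV26}. This does not cover a fixed odd $d\geq5$ as $N\to\infty$. We treat $\x=\x'=\1=(1,\dots,1)$ directly. From now on $d>3$, that is $\nu>1/2$, and $N=2n$.

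\subsection{Two-particle kernel}

The numbers $c_k=(\frac12-\nu)_k/(\frac12+\nu)_k$ are the Fourier coefficients of the probability density proportional to $\sin^{2\nu-1}(\theta/2)$ on $(0,2\pi)$. Put
$$
g(t)=\sum_{k\in\Z}c_{|k|}e^{-4k^2t},\qquad f(u)=\sum_{k\in\Z}c_{|k|}e^{-2|k|u}.
$$
The function $g$ is an integral of this density against a heat kernel, so $g>0$. The function $f$ is its Poisson integral, so $f$ is bounded and $f(0+)=0$. On the line, $\E\,e^{-4k^2\tau_u}=e^{-2|k|u}$, and hence $f(u)=\E\,g(\tau_u)$. Comparing powers of $e^{-2u}$, after multiplication by $1-e^{-2u}$, we find
\begin{equation}
f'(u)=(2\nu-1)(f(u)\coth u-1).
\label{eqn:ode}
\end{equation}
Let $w(x)=(1-x^2)^{\nu-1/2}$ on $(-1,1)$ and $w=0$ elsewhere. Define
\begin{equation}
F(x,y)=\sgn(y-x)\,w(x)w(y)\,f(|{\rm artanh}\,y-{\rm artanh}\,x|).
\label{eqn:F}
\end{equation}
This kernel is continuous on $\R^2$. Using $\coth({\rm artanh}\,y-{\rm artanh}\,x)=(1-xy)/(y-x)$ and (\ref{eqn:ode}), we obtain
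$$
(\partial_x+\partial_y)F=-\frac{(2\nu-1)(y^2-x^2)}{(1-x^2)(1-y^2)}\,w(x)w(y)=(y\partial_y-x\partial_x)\,w(x)w(y).
$$
The right side is integrable. Since $\int e^{iax}w(x)dx=w_0\,j_\nu(a)$ with $w_0=\int w$, it follows that
\begin{equation}
\widehat F(a,b)\equiv\iint e^{i(ax+by)}F(x,y)\,dxdy
=iw_0^2\,\frac{aj_\nu'(a)j_\nu(b)-bj_\nu(a)j_\nu'(b)}{a+b}.
\label{eqn:Fhat}
\end{equation}

Let $C^\nu_k$ be the Gegenbauer polynomials \cite{Sze75}. The functions
$$
\varphi_k=w\,C_k^\nu/C_k^\nu(1),\qquad p_k=(k+\nu)C_k^\nu/(\nu w_0)
$$
satisfy $\int p_j\varphi_k=\delta_{jk}$. We claim that
\begin{equation}
F(x,y)=\sum_{k\geq0}\{\varphi_k(x)\varphi_{k+1}(y)-\varphi_{k+1}(x)\varphi_k(y)\}.
\label{eqn:Fser}
\end{equation}
The series converges in $L^1$, since $\|\varphi_k\|_1=O(k^{-\nu})$ by the Cauchy-Schwarz inequality. By Gegenbauer's integral, the Fourier transform of $\varphi_k$ is $w_0i^ke_k(a)$, where $e_k(a)=\Gamma(\nu+1)(2/a)^\nu J_{\nu+k}(a)$. Put $t_k=ae_{k+1}(a)e_k(b)-be_k(a)e_{k+1}(b)$. The recurrence $a(e_k+e_{k+2})=2(\nu+k+1)e_{k+1}$ gives
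$$
(a+b)\{e_{k+1}(a)e_k(b)-e_k(a)e_{k+1}(b)\}=t_k+t_{k+1}.
$$
So the transform of the series telescopes to $-iw_0^2t_0/(a+b)$. This equals (\ref{eqn:Fhat}), because $e_0=j_\nu$ and $e_1=-j_\nu'$. The claim follows.

\subsection{Pfaffian density}

By Lemma \ref{lem:walk} on the line, the symmetric function
\begin{equation}
\Delta(h)\,\Pf[F(h_j,h_k)],\qquad h\in(-1,1)^N,
\label{eqn:dens}
\end{equation}
is nonnegative. We compute the Fourier transform of the unitarily invariant measure on hermitian matrices which has this eigenvalue density.

Let $\x\to\1$ in (\ref{eqn:Phi}). The columns of the determinant become $(\lambda\partial_\lambda)^kj_\nu(\lambda)$, $0\leq k<N$. By Bessel's equation $(\lambda\partial_\lambda)^2j_\nu=-2\nu\lambda j_\nu'-\lambda^2j_\nu$, a triangular change of columns replaces them by $\lambda^{2k}j_\nu$ and $\lambda^{2k+1}j_\nu'$, $0\leq k<n$. Sundquist's identity \cite{Sun96} states that
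$$
\Pf\Big[\frac{\alpha_j\beta_k-\beta_j\alpha_k}{\lambda_j+\lambda_k}\Big]
=\pm\frac{\det[\lambda_j^{2k}\alpha_j,\ \lambda_j^{2k}\beta_j]_{1\leq j\leq N,\ 0\leq k<n}}{\prod_{j<k}(\lambda_j+\lambda_k)},
$$
with a sign depending only on $n$. With $\alpha_j=j_\nu(\lambda_j)$, $\beta_j=\lambda_jj_\nu'(\lambda_j)$ and (\ref{eqn:Fhat}), it gives $\Pf[\widehat F(\lambda_j,\lambda_k)]=c\,\Delta(\lambda)\Phi_\lambda(\1)$ with $c\neq0$.

By the Harish-Chandra (Itzykson-Zuber) formula \cite{HC57} and (\ref{eqn:deB}), the Fourier transform in question is a nonzero constant times $\Pf[\widehat F(\lambda_j,\lambda_k)]/\Delta(\lambda)$. Its value at $\lambda=0$ is not zero, so (\ref{eqn:dens}) can be normalized. The resulting random hermitian matrix ${\sf h}$ satisfies
\begin{equation}
\E\,e^{i\tr {\sf L}{\sf h}}=\Phi_\lambda(\1)
\label{eqn:cf}
\end{equation}
for every hermitian ${\sf L}$ with eigenvalues $\lambda$.

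Now put $z_j=\sqrt{2+2h_j}$. We claim that $\E\,\Phi_\lambda(\z)=\Phi_\lambda(\1)^2$. Let first $\nu$ be a positive integer, and let $U_1,U_2$ be independent uniform $(N+\nu)\times N$ isometries. The hermitian part of $U_1^\dagger U_2$ satisfies (\ref{eqn:cf}), so it has the law of ${\sf h}$. Hence $\z$ has the law of the singular values of $U_1+U_2$, and the claim says that Fourier transforms multiply. For general $\nu$, the moments of ${\sf h}$ are rational in $\nu$ by (\ref{eqn:cf}). Since $\z$ is bounded, we may expand both sides of the claim in $\lambda$, and all coefficients are rational in $\nu$. They agree at the positive integers, hence for all $\nu>1/2$. Thus $\z$ is the sum of $\1$ and $\1$ in dimension $d$.

\subsection{Bulk scaling limit}

Apply (\ref{eqn:Rains}) with $\varepsilon=F$ and the polynomials $p_0,\dots,p_{N-1}$. By (\ref{eqn:Fser}), $\varepsilon p_k=\varphi_{k-1}-\varphi_{k+1}$ with $\varphi_{-1}=0$, and $M_{jk}=\delta_{k,j+1}-\delta_{k,j-1}$. Hence $Q_{jk}=-Q_{kj}=1$ if $j$ is even, $k$ is odd and $j<k$, and all other entries of $Q$ vanish. For odd $k$ put $q_k=p_0+p_2+\dots+p_{k-1}$. The identity $(j+\nu)C_j^\nu=\nu(C_j^{\nu+1}-C_{j-2}^{\nu+1})$ gives $q_k=C_{k-1}^{\nu+1}/w_0$. The sums in (\ref{eqn:Rains}) telescope to
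\begin{align*}
K_{11}(h,h')&=\sum_{k<N,\ k\ {\rm odd}}\{q_k(h)p_k(h')-p_k(h)q_k(h')\},\\
K_{12}(h,h')&=\sum_{k<N}p_k(h)\varphi_k(h')-q_{N-1}(h)\varphi_N(h'),\\
K_{22}(h,h')&=-\sum_{k\geq N}\{\varphi_k(h)\varphi_{k+1}(h')-\varphi_{k+1}(h)\varphi_k(h')\}.
\end{align*}
Write $h=\cos\theta$ and $\omega_k=(k+\nu)\theta-\nu\pi/2$. Darboux's formula (\cite{Sze75}, Theorem 8.21.8) gives, uniformly on compact subsets of $0<\theta<\pi$,
$$
p_k={\cal A}k^\nu\{\cos\omega_k+O(k^{-1})\},\quad
q_k=\frac{{\cal A}k^\nu}{2\sin\theta}\{\sin\omega_k+O(k^{-1})\},\quad
\varphi_k={\cal B}k^{-\nu}\{\cos\omega_k+O(k^{-1})\},
$$
where ${\cal A},{\cal B}$ are smooth positive functions of $\theta$ with ${\cal A}{\cal B}=2/(\pi\sin\theta)$.

Fix $\theta_0\in(0,\pi)$, and let $\theta=\theta_0+\pi x/N$ and $\theta'=\theta_0+\pi y/N$. The trigonometric factor of the summand is $-\sin(\omega_k'-\omega_k)$ in $K_{11}$. In the braces of $K_{22}$ it is $-\sin\theta_0\sin(\omega_k'-\omega_k)+O(1/N)$. In $K_{12}$ it is $\frac12\cos(\omega_k'-\omega_k)+\frac12\cos(\omega_k'+\omega_k)$; the second term has bounded partial sums, and $q_{N-1}\varphi_N=O(1)$. Since $\omega_k'-\omega_k=\pi(k+\nu)(y-x)/N$, we are left with Riemann sums. The one for $K_{22}$ converges absolutely because $2\nu>1$. With $\psi=\psi_d$ in (\ref{eqn:SDI}), so that $k\psi(k^2)=k^{-2\nu}$, we obtain, locally uniformly in $x$ and $y$,
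\begin{align*}
K_{11}&=-\frac{{\cal A}^2N^{1+2\nu}}{4\sin\theta_0}\{D(y-x)+o(1)\},\qquad
K_{12}=\frac{N}{\pi\sin\theta_0}\{S(y-x)+o(1)\},\\
K_{22}&={\cal B}^2N^{1-2\nu}\sin\theta_0\,\{I(y-x)+o(1)\}.
\end{align*}
Multiply by the Jacobian, which is asymptotic to $\pi\sin\theta_0/N$. The prefactor of $S$ becomes one, and the prefactors of $D$ and $I$ have the product $-1$. Hence the correlation functions converge to (\ref{eqn:rho}). The results of this section are summarized as follows.

\begin{theorem}\label{thm:bessel}
Let $d>3$ be real and $N$ even. The sum $\z$ of $\1$ and $\1$ in dimension $d$ exists. If $z_j=2\cos(\theta_j/2)$ with $0<\theta_j<\pi$, the unordered points $h_j=\cos\theta_j$ have a density proportional to (\ref{eqn:dens}). For fixed $d$ and $\theta_0\in(0,\pi)$, the points $N(\theta_j-\theta_0)/\pi$ converge in law to $\Xi_d$ as $N\to\infty$ through even values.
\end{theorem}

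As $d\downarrow3$ we have $F\to\sgn(y-x)$, and (\ref{eqn:dens}) tends to $|\Delta(h)|$. The sum of two flat Hamiltonians of class $C$ is thus an orthogonal ensemble, in agreement with $\Xi_3={\rm Sine}_1$.

\section{CONCLUDING REMARKS}

We have shown that the following three systems have the same bulk limit $\Xi_d$.
\begin{description}
\item{(i)}\quad For real $d\geq1$, the circular ensemble of an even number of vicious walkers with $\psi=\psi_d$. For $d>1$ this corresponds to the weight $t^{(d-3)/2}$ for an annihilation at time $t$.
\item{(ii)}\quad For $d=3,5,7,\dots$, the band center of a real Wigner matrix of type (O) with $(d-3)/2$ disjoint imaginary bonds of unit strength. For $d=2,4,6,\dots$, the band center of two complex Wigner blocks of type (U) joined by $(d-2)/2$ disjoint bonds of unit strength.
\item{(iii)}\quad For real $d>3$, the sum of two flat spectra of even length in Bessel dimension $d$.
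\end{description}
For example, a single such imaginary bond, added to two of the $N^2$ entries of a real Wigner matrix, changes the repulsion $\pi^2|x|/6$ of GOE at the band center into $8\pi^2x^2/15$, by (\ref{eqn:rep}). If we write $d=2+2m$ as in the two-block model, GOE and GSE appear as two unitary systems coupled through $m=1/2$ and $m=-1/2$ channels.

Several questions remain. We know of no matrices with independent entries that give $\Xi_d$ for noninteger $d$. Theorem \ref{thm:bessel} concerns flat spectra only, and we have not studied how the dependence on $d$ fades when the two spectra are broadened. Finally, our method does not apply to two real Wigner matrices joined by real bonds, since Section III\,B relies on a perturbation that is invariant under the whole unitary group.

\end{document}
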